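# GENERIC EXACTNESS OF CODERIVATIVE RULES AND OF THE ADJOINT STABILITY TEST FOR LIPSCHITZIAN VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider finite-dimensional generalized equations $0\in f(p,z)+Q(z)$ with $f$ locally Lipschitzian. The solution map is known to be pseudo-Lipschitzian if the adjoint generalized equation has only the trivial solution. We prove generic converses. Suppose the graph of $Q$ is a closed Lipschitzian manifold, as it is for every variational inequality over a closed convex set. Then, for a residual set of translations of $Q$ and affine perturbations of $f$, the adjoint condition is necessary and sufficient at every solution, with any positive number of parameters. For an arbitrary closed graph, translations suffice at all solutions that satisfy the standard qualification condition. The method also shows that the inverse image, intersection and chain rules, and the second order chain rule for convex outer functions, are equalities under their qualification conditions for a residual set of translations. The exceptional set is lower-dimensional for semialgebraic data. In general it can contain any prescribed meager set of translations, already in dimension one.

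## 1. INTRODUCTION

We study the *generalized equation*, in the sense of Robinson [18],

$$0\in f(p,z)+Q(z),\tag{1.1}$$

where $f:\mathbb R^k\times\mathbb R^n\to\mathbb R^m$ is locally Lipschitzian, $k\ge1$, and $Q:\mathbb R^n\rightrightarrows\mathbb R^m$ has closed graph. When $Q$ is the normal cone operator of a closed convex set $\Omega$, (1.1) is the *variational inequality* over $\Omega$. The question is when the *solution map*

$$\Sigma(p):=\{z:0\in f(p,z)+Q(z)\}\tag{1.2}$$

has the *pseudo-Lipschitzian* property of Aubin [1] around a solution $(p,z)$.

Mordukhovich [13, 14] proved that it does whenever the *adjoint generalized equation* has only the trivial solution:

$$\big[0\in \operatorname{pr}_z\partial\langle y^*,f\rangle(p,z)+D^*Q(z,-f(p,z))(y^*)\big]\ \Rightarrow\ y^*=0 .\tag{1.3}$$

He also proved the converse when $f$ is smooth in $z$ and the parameter moves $f$ in all directions [14, Theorem 5.8]. Later necessity results of this kind [3, 11, 15] likewise rest on smoothness, together with ample parameterization or graphical regularity. The lack of a converse for $f$ nonsmooth in $z$ is pointed out in [14, Remark 6.2].

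The difficulty is that (1.3) comes from calculus rules which are only inclusions. They become equalities for regular graphs. However, the graph of a Lipschitzian function or of a normal cone operator is regular only where it is smooth [14, Proposition 3.3].

In fact the converse is false. Take $f(p,z)=p+|z|$ and $\Omega=[a,\infty)$. For $a=0$ the solution map is the Lipschitzian function $\max(-p,0)$, yet $y^*=1$ solves the adjoint equation at the origin. Here the failure is due to a coincidence. For $a>0$ the kink of $f$ lies outside $\Omega$, and for $a<0$ it does destroy stability. For general data the singularities of $f$ and $Q$ may be dense, so that no translation separates them. We show that the converse is nevertheless true generically.

Consider the family

$$0\in f(p,z)+Az+Bp+b+Q(z-a),\qquad t=(a,b,A,B),\tag{1.4}$$

where $a,b$ are vectors and $A,B$ are matrices. Our main results are the following.

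* If $\operatorname{gph}Q$ is a Lipschitzian manifold, then for a residual set of $t$ the adjoint condition for (1.4) is *necessary and sufficient at every solution* (Theorem 6.2). This covers variational inequalities over all closed convex sets, even with a single scalar parameter.
* For arbitrary $Q$, the same holds with $A=B=0$ and a residual set of $(a,b)$, at every solution satisfying the standard qualification condition (Theorem 5.1).
* In both cases the adjoint system gives the coderivative of the solution map and its exact Lipschitzian bound at each stable solution.
* "Residual" cannot be improved. Any meager set of translations can be exceptional, including one of full measure (Theorem 7.1).

Thus refinements of (1.3), such as the directional conditions of Gfrerer and Outrata [6], can certify additional stable solutions of a variational inequality only for a meager set of $t$. Our theorems do not say whether one prescribed $t$ is exceptional.

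All of this follows from a robustness property of normal cones in an arbitrary family of sets with closed graph (Theorem 3.2). That property also makes several basic calculus rules exact, at all qualified points simultaneously and without regularity. Its proof combines two classical ideas. One is the persistence of local minima under perturbation, as used for viscosity solutions [2] and approximate subdifferentials [8]. The other is the category argument behind Fort's theorem [5].

The closest earlier genericity results known to us are the Sard-type theorems of Ioffe [9] and of Drusvyatskiy, Ioffe and Lewis [4]. They make qualification conditions generic for stratifiable or semialgebraic data. Here no stratification is available, and the conclusion is the reverse inclusion in the calculus.

Section 2 collects the facts we quote. Section 3 proves generic robustness, and §4 derives the exact calculus. Section 5 treats arbitrary multifunctions $Q$, and §6 treats Lipschitzian manifolds and variational inequalities. Section 7 examines the size of the exceptional set.

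We write $\mathbb B$ for the closed unit ball and $A^*$ for the transpose of $A$. A *rational ball* is an open ball with rational center and radius. A set is *meager* if it is a countable union of nowhere dense sets, and *residual* if its complement is meager.

## 2. GENERALIZED DIFFERENTIATION AND LIPSCHITZIAN PROPERTIES

Let $\Omega\subset\mathbb R^N$ be locally closed, $x\in\Omega$ and $\varepsilon\ge0$. A vector $v$ is an *$\varepsilon$-normal* to $\Omega$ at $x$ if

$$\langle v,x'-x\rangle\le\varepsilon\|x'-x\|+o(\|x'-x\|)\qquad(x'\in\Omega).$$

The $0$-normals form the *Fréchet normal cone* $\widehat N(x|\Omega)$. The *normal cone* $N(x|\Omega)$ consists of the limits of vectors $v_j\in\widehat N(x_j|\Omega)$ with $x_j\to x$. Limits of $\varepsilon_j$-normals with $\varepsilon_j\to0$ give the same cone [15, Theorem 1.6].

The *coderivative* of a multifunction $\Phi$ is

$$D^*\Phi(x,w)(y):=\{v:(v,-y)\in N((x,w)|\operatorname{gph}\Phi)\}.$$

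For a lower semicontinuous function $\varphi$, the *subdifferential* $\partial\varphi(x)$ consists of those $v$ for which $(v,-1)$ is normal to $\operatorname{epi}\varphi$ at $(x,\varphi(x))$. The *singular subdifferential* $\partial^\infty\varphi(x)$ is defined in the same way with $(v,0)$. The *second order subdifferential* is $\partial^2\varphi:=D^*\partial\varphi$.

We write $v\in\widehat\partial\varphi(x)$ if $\varphi(x')\ge\varphi(x)+\langle v,x'-x\rangle-o(\|x'-x\|)$. For Lipschitzian $\varphi$, the set $\partial\varphi(x)$ consists of the limits of such Fréchet subgradients at points tending to $x$.

The next statement is contained in [14, Proposition 2.8 and Corollaries 2.11 and 3.6].

**Proposition 2.1.** *Let $F:\mathbb R^N\to\mathbb R^M$ be Lipschitzian around $x$ with constant $l$.*

(i) *For all $y,y'\in\mathbb R^M$,*
$$D^*F(x)(y)=\partial\langle y,F\rangle(x)\subset\partial\langle y',F\rangle(x)+l\|y-y'\|\mathbb B .$$

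(ii) *If $\Lambda$ is closed, $F(x)\in\Lambda$ and $N(F(x)|\Lambda)\cap\operatorname{Ker}D^*F(x)=\{0\}$, then*
$$N(x|F^{-1}(\Lambda))\subset\bigcup\,[D^*F(x)(y):y\in N(F(x)|\Lambda)].$$

A multifunction $S$ is *pseudo-Lipschitzian* around $(t,x)\in\operatorname{gph}S$ if there are neighborhoods $U$ of $t$ and $V$ of $x$, and $l\ge0$, such that

$$S(t')\cap V\subset S(t'')+l\|t'-t''\|\mathbb B\qquad(t',t''\in U).\tag{2.1}$$

The infimum of such $l$ is denoted by $\operatorname{lip}S(t,x)$. If (2.1) is required only for $t''=t$, then $S$ is called *calm* at $(t,x)$. We use Mordukhovich's criterion [12], [20, Theorem 9.40] in the following form.

**Proposition 2.2.** *Let $S$ have closed graph and put $K:=N((t,x)|\operatorname{gph}S)$. Then $S$ is pseudo-Lipschitzian around $(t,x)$ if and only if $(t^*,0)\in K$ implies $t^*=0$. In that case*
$$\operatorname{lip}S(t,x)=\sup\{\|t^*\|:(t^*,x^*)\in K,\ \|x^*\|\le1\}.$$

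## 3. GENERIC ROBUSTNESS OF NORMAL CONES

By definition, the normal cone contains all limits of normals at nearby points of the same set. We show that, for a generic member of a family, it also contains the limits of normals to nearby sets.

Throughout this section $S:\mathbb R^s\rightrightarrows\mathbb R^N$ has closed graph. We call $(t,x)\in\operatorname{gph}S$ *essential* if the set

$$P(U,V):=\{t'\in U:S(t')\cap V\ne\emptyset\}$$

has nonempty interior for all neighborhoods $U$ of $t$ and $V$ of $x$. If $S$ is pseudo-Lipschitzian around a point, then by (2.1) all graph points near it are essential.

For an open set $W\subset\mathbb R^N\times\mathbb R^N$, put

$$G(W):=\{t:\text{ there is }(x,v)\in W\text{ with }x\in S(t),\ v\in\widehat N(x|S(t))\}.$$

**Proposition 3.1.** *Let $(t,x)$ be essential, $v\in\widehat N(x|S(t))$ and $(x,v)\in W$. Then $t$ lies in the closure of $\operatorname{int}G(W)$.*

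*Proof.* Choose $\varepsilon>0$ and then $r>0$ such that $(x+r\mathbb B)\times(v+4\varepsilon\mathbb B)\subset W$ and

$$\langle v,x'-x\rangle\le\varepsilon\|x'-x\|\qquad\text{for }x'\in S(t)\cap(x+r\mathbb B).$$

Put
$$\psi(x'):=-\langle v,x'-x\rangle+\frac{2\varepsilon}{r}\|x'-x\|^2 .$$
Then $\psi\ge\varepsilon r$ at the points of $S(t)$ on the sphere $\|x'-x\|=r$. The sphere is compact and $\operatorname{gph}S$ is closed. Hence there is a neighborhood $U_0$ of $t$ such that $\psi>\varepsilon r/2$ at the points of $S(t')$ on this sphere, for all $t'\in U_0$.

Let $V:=\{x':\|x'-x\|<r,\ \psi(x')<\varepsilon r/2\}$, which is a neighborhood of $x$. If $t'\in P(U_0,V)$, then $\psi$ attains its minimum over $S(t')\cap(x+r\mathbb B)$ at a point $x'$ off the sphere. Therefore

$$-\nabla\psi(x')=v-\frac{4\varepsilon}{r}(x'-x)\in\widehat N(x'|S(t')),$$

and $t'\in G(W)$. So $P(U,V)\subset G(W)$ for every neighborhood $U\subset U_0$ of $t$. Each of these sets has nonempty interior, which proves the claim. $\square$

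**Theorem 3.2.** *There is a residual set $T\subset\mathbb R^s$ such that the following hold for every $t\in T$ and every $x\in S(t)$.*

(i) *The point $(t,x)$ is essential.*

(ii) *If essential points $(t_j,x_j)$ tend to $(t,x)$, $v_j\in\widehat N(x_j|S(t_j))$ and $v_j\to v$, then $v\in N(x|S(t))$.*

*Proof.* For rational balls $U,V$, the set $P(U,V)$ is the projection of the $\sigma$-compact set $\operatorname{gph}S\cap(U\times V)$. If it has empty interior, it is therefore meager. Remove from $\mathbb R^s$ all the sets $P(U,V)$ with empty interior. For each rational ball $W$, remove also the boundary of the open set $\operatorname{int}G(W)$, which is nowhere dense. The remaining set $T$ is residual and satisfies (i).

In the situation of (ii), let $W$ be a rational ball containing $(x,v)$. For large $j$, Proposition 3.1 places $t_j$ in the closure of $\operatorname{int}G(W)$. Hence $t$ lies in this closure. Since $t$ is not a boundary point, $t\in G(W)$. As $W$ is arbitrary, $v$ is a limit of Fréchet normals to $S(t)$ at points tending to $x$. $\square$

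As a first application, the inclusion for partial subdifferentials in [14, Corollary 2.13] is generically an equality.

**Corollary 3.3.** *Let $\varphi:\mathbb R^s\times\mathbb R^n\to\mathbb R$ be locally Lipschitzian. For a residual set of $t$,*
$$\partial_x\varphi(t,x)=\operatorname{pr}_x\partial\varphi(t,x)\qquad\text{for all }x .$$

*Proof.* Only $\supset$ needs proof. Take $S(t):=\operatorname{epi}\varphi(t,\cdot)$, for which all graph points are essential. If $(t_j^*,x_j^*)\in\widehat\partial\varphi(t_j,x_j)$, then $(x_j^*,-1)$ is a Fréchet normal to $S(t_j)$ at $(x_j,\varphi(t_j,x_j))$. Now apply Theorem 3.2(ii). $\square$

We also record a multivalued form of the familiar category argument that passes from pointwise to local Lipschitz bounds.

**Proposition 3.4.** *For a residual set of $t$ and every $x\in S(t)$, calmness of $S$ at $(t,x)$ implies that $S$ is pseudo-Lipschitzian around $(t,x)$.*

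*Proof.* For rational balls $U,V$ and a positive integer $l$, let
$$E:=\{t: S(t')\cap V\subset S(t)+l\|t'-t\|\mathbb B\ \text{ for all }t'\in U\}.$$
This set is closed, because $\operatorname{gph}S$ is closed and balls are compact. Remove the boundaries of these countably many sets. Suppose $t$ remains and $S$ is calm at $(t,x)$. Then $t\in U\cap E$ and $x\in V$ for some triple $(U,V,l)$. Thus $t\in\operatorname{int}E$, and (2.1) holds on $U\cap\operatorname{int}E$. $\square$

## 4. EXACT CALCULUS RULES

Let $F:\mathbb R^N\to\mathbb R^M$ be locally Lipschitzian, let $\Lambda\subset\mathbb R^M$ be closed, and put

$$\Delta(a):=\{x:F(x)+a\in\Lambda\}.$$

The upper estimate in Proposition 2.1(ii) pairs normals to $\Lambda$ with coderivatives of $F$ that may arise along unrelated sequences. A small translation brings those sequences together.

**Proposition 4.1.** (i) *Let $x\in\Delta(a)$ and*
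$$y\in\widehat N(F(x)+a|\Lambda),\qquad v\in\widehat\partial\langle y,F\rangle(x).\tag{4.1}$$
*Then $(y,v)\in\widehat N((a,x)|\operatorname{gph}\Delta)$ and $v\in\widehat N(x|\Delta(a))$.*

(ii) *Let $x\in\Delta(a)$, $y\in N(F(x)+a|\Lambda)$ and $v\in D^*F(x)(y)$. Then $(a,x,y,v)$ is a limit of quadruples satisfying (4.1).*

*Proof.* (i) Let $(a',x')\in\operatorname{gph}\Delta$ be at distance $\rho$ from $(a,x)$. Since $F$ is Lipschitzian,
$$\langle y,a'-a\rangle+\langle v,x'-x\rangle\le\langle y,F(x')+a'-F(x)-a\rangle+o(\rho)\le o(\rho).$$
This is the first assertion. The second is the case $a'=a$.

(ii) Choose $\lambda_j\to F(x)+a$ in $\Lambda$ and $y_j\in\widehat N(\lambda_j|\Lambda)$ with $y_j\to y$. By Proposition 2.1(i), the distance from $v$ to $\partial\langle y_j,F\rangle(x)$ tends to zero. Hence there are $x_j\to x$ and $v_j\in\widehat\partial\langle y_j,F\rangle(x_j)$ with $v_j\to v$. Put $a_j:=\lambda_j-F(x_j)$. $\square$

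**Theorem 4.2.** *For a residual set of $a\in\mathbb R^M$, the following holds at every $x\in\Delta(a)$. The qualification condition*
$$N(F(x)+a|\Lambda)\cap\operatorname{Ker}D^*F(x)=\{0\}\tag{4.2}$$
*is equivalent to calmness of $\Delta$ at $(a,x)$, and it implies*
$$N(x|\Delta(a))=\bigcup\,[D^*F(x)(y):y\in N(F(x)+a|\Lambda)].\tag{4.3}$$

*Proof.* At every point of $\operatorname{gph}\Delta$,
$$N((a,x)|\operatorname{gph}\Delta)=\{(y,v):y\in N(F(x)+a|\Lambda),\ v\in D^*F(x)(y)\}.$$
The inclusion $\subset$ is Proposition 2.1(ii) for the map $(a,x)\mapsto F(x)+a$, whose coderivative has trivial kernel. The inclusion $\supset$ follows from Proposition 4.1. By Proposition 2.2, (4.2) is therefore equivalent to $\Delta$ being pseudo-Lipschitzian around $(a,x)$.

Let $a$ belong to the residual sets given by Theorem 3.2 and Proposition 3.4 for $S=\Delta$. The equivalence with calmness follows at once.

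Assume (4.2). Then $\subset$ in (4.3) is Proposition 2.1(ii). By Proposition 4.1, any $v$ in the right-hand side is a limit of vectors $v_j\in\widehat N(x_j|\Delta(a_j))$ with $(a_j,x_j)\to(a,x)$. These points are eventually essential, because $\Delta$ is pseudo-Lipschitzian around $(a,x)$. Theorem 3.2(ii) gives $v\in N(x|\Delta(a))$. $\square$

Thus the calmness qualification condition [10], which is weaker than (4.2) for an individual system, generically yields the exact formula too.

In the applications below, some components of the translation only move the set $\Delta$ rigidly and do not affect the formula. We can fix those components, since by the Kuratowski–Ulam theorem [17, Chapter 15] a residual subset of a product of Euclidean spaces has a residual section.

**Corollary 4.3.** (i) *Let $\Omega_1,\dots,\Omega_r\subset\mathbb R^N$ be closed. For a residual set of $(a_1,\dots,a_r)$,*
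$$N\Big(x\,\Big|\bigcap_i(\Omega_i-a_i)\Big)=\sum_iN(x+a_i|\Omega_i)$$
*at every point $x$ of the intersection at which $v_i\in N(x+a_i|\Omega_i)$ and $\sum v_i=0$ force all $v_i=0$.*

(ii) *Let $g:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian and let $Q$ have closed graph. For a residual set of $a\in\mathbb R^n$,*
$$D^*\big(g+Q(\cdot-a)\big)(z,g(z)+w)(y^*)=D^*g(z)(y^*)+D^*Q(z-a,w)(y^*)$$
*for all $z$, all $w\in Q(z-a)$ and all $y^*$.*

(iii) *Let $\varphi:\mathbb R^M\to(-\infty,\infty]$ be lower semicontinuous. For a residual set of $a$,*
$$\partial\big[\varphi(F(\cdot)+a)\big](x)=\bigcup\,[D^*F(x)(y):y\in\partial\varphi(F(x)+a)]$$
*at every $x$ with $\varphi(F(x)+a)<\infty$ and $\partial^\infty\varphi(F(x)+a)\cap\operatorname{Ker}D^*F(x)=\{0\}$.*

*Proof.* For (i), apply Theorem 4.2 to $x\mapsto(x,\dots,x)$ and $\Lambda=\Omega_1\times\dots\times\Omega_r$.

For (ii), apply it to $(z,u)\mapsto(z,u-g(z))$ and $\Lambda=\operatorname{gph}Q$. The coderivative of this map sends $(z^*,-y^*)$ to $(z^*+D^*g(z)(y^*))\times\{-y^*\}$. Its kernel is trivial, so (4.2) holds everywhere.

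For (iii), apply it to $(x,\mu)\mapsto(F(x),\mu)$ and $\Lambda=\operatorname{epi}\varphi$, and take normals with last component $-1$. In (ii) and (iii), the second component of the translation is fixed as explained above. $\square$

We next treat the second order chain rule. Mordukhovich and Rockafellar [16] proved it as an inclusion, with equality for surjective $\nabla F(x)$ and for certain piecewise linear-quadratic outer functions.

**Theorem 4.4.** *Let $F$ be of class $C^2$, let $\varphi$ be closed, proper and convex, and put $\varphi_a:=\varphi(F(\cdot)+a)$. For a residual set of $a$ the following holds. Whenever $\lambda=F(x)+a$, $y\in\partial\varphi(\lambda)$ and*
$$\partial^2\varphi(\lambda,y)(0)\cap\operatorname{Ker}\nabla F(x)^*=\{0\},\tag{4.4}$$
*the vector $v:=\nabla F(x)^*y$ lies in $\partial\varphi_a(x)$, and for all $u$,*
$$\partial^2\varphi_a(x,v)(u)=\nabla^2\langle y,F\rangle(x)u+\nabla F(x)^*\,\partial^2\varphi(\lambda,y)(\nabla F(x)u).\tag{4.5}$$

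*Proof.* Let $Z:=\{(x',y'):y'\in\partial\varphi(F(x')+a)\}$. Apply Theorem 4.2 to $(x',y')\mapsto(F(x'),y')$ and $\Lambda=\operatorname{gph}\partial\varphi$, fixing the second component of the translation. Condition (4.2) becomes (4.4). Hence, for a residual set of $a$, (4.4) implies
$$N((x,y)|Z)=\{(\nabla F(x)^*\lambda^*,-\eta):\lambda^*\in\partial^2\varphi(\lambda,y)(\eta)\}.\tag{4.6}$$

We claim that $\Theta(x',y'):=(x',\nabla F(x')^*y')$ is a bi-Lipschitzian map of a neighborhood of $(x,y)$ in $Z$ onto a neighborhood of $(x,v)$ in $\operatorname{gph}\partial\varphi_a$.

By Gfrerer and Outrata [7, Theorem 3.1], (4.4) implies that there is $c$ with
$$\|y'-y''\|\le c\big(\|\lambda'-\lambda''\|+\|\nabla F(x)^*(y'-y'')\|\big)\tag{4.7}$$
for all $(\lambda',y'),(\lambda'',y'')\in\operatorname{gph}\partial\varphi$ near $(\lambda,y)$. For points of $Z$ near $(x,y)$, the vector $\nabla F(x)^*(y'-y'')$ differs from $\nabla F(x')^*y'-\nabla F(x'')^*y''$ by $O(\|x'-x''\|)+o(1)\|y'-y''\|$. So (4.7) shows that $\Theta$ is bi-Lipschitzian on $Z$ near $(x,y)$.

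By (4.7) again, the convex set $\{y'\in\partial\varphi(\lambda):\nabla F(x)^*y'=v\}$ equals $\{y\}$. The cone $\partial^\infty\varphi(\lambda)$ is the normal cone of convex analysis to $\operatorname{dom}\varphi$ at $\lambda$, and $y+\partial^\infty\varphi(\lambda)\subset\partial\varphi(\lambda)$. Therefore
$$\partial^\infty\varphi(\lambda)\cap\operatorname{Ker}\nabla F(x)^*=\{0\}.\tag{4.8}$$
This condition persists at nearby $x'\in\operatorname{dom}\varphi_a$, and it gives $\partial\varphi_a(x')=\nabla F(x')^*\partial\varphi(F(x')+a)$ there [20, Theorem 10.6].

Suppose $(x_j,y_j)\in Z$ and $\Theta(x_j,y_j)\to(x,v)$. The $y_j$ are bounded, since otherwise a cluster point of $y_j/\|y_j\|$ would contradict (4.8). By the uniqueness of $y$ we get $y_j\to y$. This proves the claim.

It follows that
$$\zeta\in N((x,v)|\operatorname{gph}\partial\varphi_a)\iff\nabla\Theta(x,y)^*\zeta\in N((x,y)|Z).\tag{4.9}$$
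Indeed, $\nabla\Theta^*$ carries Fréchet normals to Fréchet normals, which gives $\Rightarrow$. Conversely, let $\theta_j\in\widehat N((x_j,y_j)|Z)$ with $(x_j,y_j)\to(x,y)$ and $\theta_j\to\nabla\Theta(x,y)^*\zeta$. Let $c'$ be a Lipschitz constant of the local inverse of $\Theta|_Z$. Then $\zeta$ is an $\varepsilon_j$-normal to $\operatorname{gph}\partial\varphi_a$ at $\Theta(x_j,y_j)$, where
$$\varepsilon_j=c'\|\nabla\Theta(x_j,y_j)^*\zeta-\theta_j\|\to0 .$$
This gives $\Leftarrow$.

Finally, $\nabla\Theta(x,y)^*(w,-u)=\big(w-\nabla^2\langle y,F\rangle(x)u,\,-\nabla F(x)u\big)$. Now (4.6) and (4.9) give (4.5). $\square$

If $\varphi$ is the indicator of a closed convex set $K$, then (4.5) expresses, in terms of $F$ and $K$, the coderivative needed for variational inequalities over $\{x:F(x)+a\in K\}$.

## 5. NONSMOOTH GENERALIZED EQUATIONS

We return to (1.4), with $f$ locally Lipschitzian and $Q$ of closed graph. Put $f_t(p,z):=f(p,z)+Az+Bp+b$, and let $\Sigma_t$ be the solution map. Its graph is the inverse image of $\operatorname{gph}Q$ under

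$$F_t(p,z):=(z-a,\,-f_t(p,z)).\tag{5.1}$$

At a solution $(p,z)$, define $\mathcal A:\mathbb R^m\rightrightarrows\mathbb R^k\times\mathbb R^n$ by

$$\mathcal A(y^*):=\partial\langle y^*,f_t\rangle(p,z)+\big(\{0\}\times D^*Q(z-a,-f_t(p,z))(y^*)\big).$$

This is the union of the values of $D^*F_t(p,z)$ on the normals to $\operatorname{gph}Q$ of the form $(z^*,-y^*)$. The adjoint condition (1.3) for equation (1.4) reads

$$\big[(p^*,0)\in\mathcal A(y^*)\text{ for some }p^*\big]\ \Rightarrow\ y^*=0.\tag{5.2}$$

The qualification condition (4.2) becomes the weaker requirement

$$\big[(0,0)\in\mathcal A(y^*)\big]\ \Rightarrow\ y^*=0.\tag{5.3}$$

Condition (5.3) is automatic when the parameter includes the right-hand side, that is, when $f(p,z)=f_0(p_1,z)+p_2$ with $p=(p_1,p_2)$.

**Theorem 5.1.** *Let $A=B=0$. For a residual set of $(a,b)$, the following holds at every solution $(p,z)$ of (1.4) that satisfies (5.3). One has*
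$$N((p,z)|\operatorname{gph}\Sigma_t)=\operatorname{Im}\mathcal A:=\bigcup_{y^*}\mathcal A(y^*).\tag{5.4}$$
*The map $\Sigma_t$ is pseudo-Lipschitzian around $(p,z)$ if and only if (5.2) holds, and then*
$$\operatorname{lip}\Sigma_t(p,z)=\sup\{\|p^*\|:(p^*,z^*)\in\operatorname{Im}\mathcal A,\ \|z^*\|\le1\}.\tag{5.5}$$

*Proof.* Since $F_t=F_0-(a,b)$, formula (5.4) is Theorem 4.2. By Proposition 2.2, $\Sigma_t$ is pseudo-Lipschitzian if and only if $(p^*,0)\in\mathcal A(y^*)$ implies $p^*=0$. Together with (5.3), this implication gives (5.2). Conversely, (5.2) gives this implication, because every element of $\mathcal A(0)$ has $p^*=0$. Formula (5.5) also follows from Proposition 2.2. $\square$

For separable equations, one residual set serves all metrically regular parameterizations. The next result gives generic converses to [14, Corollaries 6.3 and 7.4].

**Corollary 5.2.** *Let $g:\mathbb R^n\to\mathbb R^m$ be locally Lipschitzian. There is a residual set of $a\in\mathbb R^n$, depending only on $g$ and $Q$, with the following property. Let $h$ be locally Lipschitzian, let $(p,z)$ solve*
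$$0\in g(z)+h(p)+Q(z-a),$$
*and let $\operatorname{Ker}D^*h(p)=\{0\}$. Then the solution map is pseudo-Lipschitzian around $(p,z)$ if and only if*
$$\big[0\in\partial\langle y^*,g\rangle(z)+D^*Q(z-a,-g(z)-h(p))(y^*)\big]\ \Rightarrow\ y^*=0.\tag{5.6}$$
*If $m=n$ and both $g$ and $Q$ are monotone, (5.6) is also equivalent to local single-valuedness and Lipschitz continuity of the solution map.*

*Proof.* Take $a$ as in Corollary 4.3(ii), and put $\Gamma:=(g+Q(\cdot-a))^{-1}$. By Proposition 2.2, (5.6) is equivalent to $\Gamma$ being pseudo-Lipschitzian around $(-h(p),z)$. The solution map is $\Sigma=\Gamma\circ(-h)$, so it inherits this property from $\Gamma$.

Conversely, $h^{-1}$ is pseudo-Lipschitzian around $(h(p),p)$ by Proposition 2.2, say with constant $\kappa$. Hence for $w',w''$ near $-h(p)$ there are $p',p''$ near $p$ with
$$-h(p')=w',\qquad -h(p'')=w'',\qquad \|p'-p''\|\le\kappa\|w'-w''\|.$$
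Thus (2.1) for $\Sigma$ implies (2.1) for $\Gamma$.

In the monotone case, (5.6) implies local single-valuedness by [14, Corollary 7.4]. $\square$

## 6. LIPSCHITZIAN MANIFOLDS AND VARIATIONAL INEQUALITIES

We now remove the qualification condition. We call a set a *Lipschitzian manifold* if each of its points has a relative neighborhood that is the bi-Lipschitzian image of an open subset of some $\mathbb R^d$. This includes the manifolds considered in [19] and [14, §3].

Essential points in this section refer to the multifunction $S(t):=\operatorname{gph}\Sigma_t$ with $t=(a,b,A,B)$.

**Proposition 6.1.** *Let $(\bar p,\bar z)\in S(\bar t)$. Suppose that $\operatorname{gph}Q$ has a bi-Lipschitzian chart of dimension $d$ around $F_{\bar t}(\bar p,\bar z)$. Then $(\bar t,\bar p,\bar z)$ is essential if and only if $k+d\ge m$.*

*Proof.* Write the chart as $\xi\mapsto(u(\xi),w(\xi))$, with $\bar\xi$ corresponding to the given point. Put
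$$H_t(p,\xi):=f_t(p,u(\xi)+a)+w(\xi).$$
Each zero of $H_t$ gives a solution $(p,u(\xi)+a)$. For $t$ near $\bar t$, every solution near $(\bar p,\bar z)$ arises in this way.

Let $k+d<m$. For fixed $(a,A,B)$, the vectors $b$ for which $H_t$ has a zero form a locally Lipschitzian image of a subset of $\mathbb R^{k+d}$. This is a null set in $\mathbb R^m$, so the point is not essential.

Let $k+d\ge m$. By Rademacher's theorem there is $(p_0,\xi_0)$, arbitrarily near $(\bar p,\bar\xi)$, at which both $H_{\bar t}$ and the chart are differentiable. Put
$$J:=\nabla H_{\bar t}(p_0,\xi_0),\qquad \Pi(\pi,\eta):=(\pi,\nabla u(\xi_0)\eta).$$
If $\nabla u(\xi_0)\eta=0$, then $J(0,\eta)=\nabla w(\xi_0)\eta$, because $f_{\bar t}$ is Lipschitzian. The derivative of a bi-Lipschitzian chart is injective. Hence $J$ is injective on $\operatorname{Ker}\Pi$.

Adding a matrix $L$ to $(B,A)$ replaces $J$ by $J+L\Pi$. Every linear map that agrees with $J$ on $\operatorname{Ker}\Pi$ has this form. Since $k+d\ge m$ and $J$ is injective on $\operatorname{Ker}\Pi$, one such map is surjective. Some maximal minor of $J+L\Pi$ is thus a nonzero polynomial in $L$. So $J+L\Pi$ is surjective for arbitrarily small $L$.

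Fix such an $L$ and adjust $b$. We obtain $t_0$, arbitrarily near $\bar t$, such that $H_{t_0}$ vanishes at $(p_0,\xi_0)$ and its derivative there has a right inverse $R$. For all small $\rho>0$,
$$\|y-H_{t_0}((p_0,\xi_0)+Ry)\|\le\rho/2\qquad(y\in\rho\mathbb B).$$
Hence, for every $t$ near $t_0$, the continuous map $y\mapsto y-H_t((p_0,\xi_0)+Ry)$ sends $\rho\mathbb B$ into itself. By Brouwer's theorem, $H_t$ has a zero in $(p_0,\xi_0)+\rho R\mathbb B$. So the point is essential. $\square$

The following theorem determines the normal cone to the graph of the solution map at all solutions, including degenerate ones.

**Theorem 6.2.** *Let $f$ be locally Lipschitzian, let $k\ge1$, and let $\operatorname{gph}Q$ be a closed Lipschitzian manifold. For a residual set of $t=(a,b,A,B)$, at every solution $(p,z)$ of (1.4),*
$$N((p,z)|\operatorname{gph}\Sigma_t)=\begin{cases}\operatorname{Im}\mathcal A&\text{if (5.3) holds},\\ \mathbb R^k\times\mathbb R^n&\text{otherwise}.\end{cases}\tag{6.1}$$
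*For these $t$, the map $\Sigma_t$ is pseudo-Lipschitzian around $(p,z)$ if and only if the adjoint condition (5.2) holds. Its exact bound is then given by (5.5).*

*Proof.* Let $t$ belong to the residual set of Theorem 3.2, and let $x=(p,z)\in S(t)$. The point $(t,x)$ is essential, so a chart around $F_t(x)$ satisfies $k+d\ge m$. By Proposition 6.1, all points of $\operatorname{gph}S$ near $(t,x)$ are essential. This is the only use we make of the manifold assumption.

Let $v\in\mathcal A(y^*)$. Apply Proposition 4.1(ii) to $F_t$ and $\Lambda=\operatorname{gph}Q$, noting that a translation of $F_t$ is a change of $(a,b)$. We obtain $t_j\to t$, $x_j\to x$, $y_j^*\to y^*$, $v_j\to v$ and vectors $z_j^*$ such that
$$(z_j^*,-y_j^*)\in\widehat N(F_{t_j}(x_j)|\operatorname{gph}Q),\qquad v_j\in\widehat\partial\langle y_j^*,f_{t_j}\rangle(x_j)+(0,z_j^*).\tag{6.2}$$
By Proposition 4.1(i), $v_j\in\widehat N(x_j|S(t_j))$. Theorem 3.2(ii) gives $v\in N(x|S(t))$. Together with Proposition 2.1(ii), this proves the first case of (6.1).

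Suppose (5.3) fails. Then we have (6.2) with $v_j\to0$ and $y_j^*\to y^*\ne0$. Fix $e\in\mathbb R^k\times\mathbb R^n$ and put $\varepsilon_j:=\|v_j\|^{1/2}+1/j$. Define $t_j'$ by keeping the translation of $Q$ in $t_j$ and setting
$$f_{t_j'}(x'):=f_{t_j}(x')+\varepsilon_j\langle e,x'-x_j\rangle\frac{y_j^*}{\|y_j^*\|^2}.$$
Then $t_j'\to t$ and $F_{t_j'}(x_j)=F_{t_j}(x_j)$. Moreover, (6.2) holds for $t_j'$ with $v_j+\varepsilon_je$ in place of $v_j$. Since Fréchet normals form a cone,
$$e+v_j/\varepsilon_j\in\widehat N(x_j|S(t_j')).$$
These vectors tend to $e$, so $e\in N(x|S(t))$ by Theorem 3.2(ii). This proves (6.1).

If (5.3) holds, the remaining assertions follow as in Theorem 5.1. If (5.3) fails, then (5.2) fails as well. In that case $\Sigma_t$ is not pseudo-Lipschitzian, by (6.1), Proposition 2.2 and $k\ge1$. $\square$

**Corollary 6.3.** *Theorem 6.2 applies to every maximal monotone $Q$. In particular, let $Q=\partial\varphi$ with $\varphi$ closed, proper and convex. For a residual set of $t$, the map $\Sigma_t$ is pseudo-Lipschitzian around a solution $(p,z)$ if and only if*
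$$\big[0\in\operatorname{pr}_z\partial\langle y^*,f_t\rangle(p,z)+\partial^2\varphi(z-a,-f_t(p,z))(y^*)\big]\ \Rightarrow\ y^*=0 .$$

*Proof.* The graph of $Q$ is closed, and Minty's map $\xi\mapsto((I+Q)^{-1}\xi,\ \xi-(I+Q)^{-1}\xi)$ is a global bi-Lipschitzian chart [20, Theorem 12.15]. $\square$

**Corollary 6.4.** *Let $f$ be locally Lipschitzian and semialgebraic, and let $\operatorname{gph}Q$ be any closed semialgebraic set. Then the conclusions of Theorem 6.2 hold for all $t$ outside a proper algebraic subset.*

*Proof.* A semialgebraic set with empty interior lies in a proper algebraic subset. By the Tarski–Seidenberg theorem, the set of $t$ over which $\operatorname{gph}S$ has an inessential point is semialgebraic. It is meager by Theorem 3.2(i), so its closure is nowhere dense. For $t$ outside this closure, all graph points over a neighborhood of $t$ are essential. The proof of Theorem 6.2 therefore applies to a residual set of $t$. Finally, the set of $t$ for which (6.1) fails at some solution is semialgebraic and meager, so it lies in a proper algebraic subset. $\square$

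**Example 6.5.** Theorem 6.2 needs some assumption on $Q$. Let $k=1$, $n=m=2$ and $f=0$. Let $\operatorname{gph}Q$ consist of the diagonal together with a sequence of isolated points $(u_j,w_j)$ whose cluster points fill the diagonal.

The point $(u_j,w_j)$ contributes a solution only if the two vectors $B$ and $A(u_j+a)+b+w_j$ are linearly dependent. So for a residual set of $t$ no isolated point contributes, $I+A$ is invertible, and $\Sigma_t$ is an affine function. On the other hand, the normal cone to $\operatorname{gph}Q$ is $\mathbb R^4$ at each diagonal point. Thus (5.2) fails at every solution.

## 7. THE SIZE OF THE EXCEPTIONAL SET

Corollary 6.4 might suggest that our results hold for almost all perturbations. They do not, even for scalar equations with $Q$ strongly monotone.

**Theorem 7.1.** *Let $M\subset\mathbb R$ be meager. There are Lipschitzian functions $g,Q:\mathbb R\to\mathbb R$, with $Q$ the derivative of a strongly convex function, such that the following holds for $f(p,z)=g(z)+p$. For all $a\in M$, $b\in\mathbb R$ and $A,B\in(-1,1)$, equation (1.4) has a solution at which (5.3) holds and (5.2) fails, although $\Sigma_t$ is locally single-valued and Lipschitzian there.*

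*Proof.* Cover $M$ by an increasing sequence of compact nowhere dense sets $M_q$, with $M_q=-M_q$ and $0\in M_q$.

*Step 1. We construct closed sets $C,C'$ with $C-C'=\mathbb R$ such that all the sets $C+M_q$ and $C'+M_q$ are nowhere dense.*

Enumerate the rational open intervals as $U_1,U_2,\dots$, and put $n_1:=0$. Given $n_q$, the set $K_q:=M_q+2^{-n_q}\mathbb Z$ is closed and nowhere dense. Choose an integer $n_{q+1}>n_q$ so that each of $U_1,\dots,U_q$ contains a point at distance greater than $2^{-n_{q+1}}$ from $K_q$. Call the integers in $(n_q,n_{q+1}]$ the $q$th block.

Consider the sums $\sum_{i\ge1}\epsilon_i2^{-i}$ with $\epsilon_i\in\{0,1\}$. Let $C$ consist of the integer translates of those sums whose nonzero digits lie in odd blocks. Let $C'$ consist of the negatives of those whose nonzero digits lie in even blocks. Both sets are closed, and $C-C'=\mathbb R$.

For even $q$, the set $C$ lies within $2^{-n_{q+1}}$ of $2^{-n_q}\mathbb Z$. So $C+M_r$ lies within $2^{-n_{q+1}}$ of $K_q$ for all even $q\ge r$. This closed set therefore contains no rational interval. The same argument with odd $q$ applies to $C'+M_r$.

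*Step 2. We place intervals near $C$ and $C'$.*

Choose sequences $c_i\in C$ and $c_i'\in C'$ whose cluster points fill $C$ and $C'$. We select nondegenerate compact intervals $I_1,J_1,I_2,J_2,\dots$ in this order, subject to the following conditions.

* $I_i$ lies within $1/i$ of $c_i$. It misses $C\cup(C'+M_i)$, the earlier $I_j$, and the sets $J_j+M_j$ with $j<i$.
* $J_i$ lies within $1/i$ of $c_i'$. It misses $C'\cup(C+M_i)$, the earlier $J_j$, and the sets $I_j+M_j$ with $j\le i$.

The choice of $I_i$ is possible because $C\cup(C'+M_i)$ is closed and nowhere dense, while the other forbidden sets are compact and miss $C$. The choice of $J_i$ is possible for the same reason. By construction,
$$(I_i-J_j)\cap M_{\min(i,j)}=\emptyset\qquad\text{for all }i,j.\tag{7.1}$$

*Step 3. We define the equation.*

Let $\chi$ and $\chi'$ be the characteristic functions of $\bigcup I_i$ and $\bigcup J_i$. Put
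$$g(z):=-2\int_0^z\chi,\qquad Q(z):=3z-2\int_0^z\chi' .$$
The slopes of $Q$ lie in $[1,3]$.

The intervals $I_i$ accumulate only on $C$, so each has a neighborhood that meets no other. Hence $\widehat\partial g=[-2,0]$ at the right endpoint of $I_i$. Similarly, $\widehat\partial Q=[1,3]$ at the right endpoint of $J_i$. Passing to limits gives
$$\partial g\supset[-2,0]\ \text{ on }C,\qquad\partial Q\supset[1,3]\ \text{ on }C'.\tag{7.2}$$

Let $a\in M_q$. Choose $\bar z\in C$ with $\bar z-a\in C'$. Since $1+B\ne0$, there is $\bar p$ such that $(\bar p,\bar z)$ solves (1.4), and (5.3) holds there. By (7.2), and because $0\in A+[-2,0]+[1,3]$, the number $y^*=1$ violates (5.2).

Let $U$ be an open interval around $\bar z$ that misses $I_i$ and $J_i+a$ for all $i<q$. By (7.1), no point of $U$ lies in both some $I_i$ and some $J_j+a$. So the function $g(z)+Az+Q(z-a)$ has derivative
$$A+3-2\chi(z)-2\chi'(z-a)\ge1+A>0$$
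almost everywhere on $U$. It therefore has a Lipschitzian inverse there. Hence $\Sigma_t$ is locally single-valued and Lipschitzian around $(\bar p,\bar z)$. $\square$

*Remark 7.2.* There are meager subsets of $\mathbb R$ of full measure [17, Chapter 1]. So "a residual set" cannot be replaced by "almost all" in Theorem 5.1, Corollary 5.2 or Theorem 6.2. The same is true of Theorem 4.2 and Corollary 4.3(ii), which imply the first two of these results.
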